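# Sharp thresholds for detecting and recovering a community split in dynamic networks with outliers

Claude

*Autonomous unpublished manuscript*

## Abstract

Change detection for a series of networks often begins by discarding outlier networks. We determine how much information is lost when the outliers cannot be recognized, for one community that splits into two symmetric ones with known edge probabilities. Without outliers, $N$ post-change networks of signal-to-noise ratio $\lambda$ reveal the split when $N\lambda>1$. Suppose that up to $m$ of $T$ networks on $n$ nodes are outliers, where $T\to\infty$, $T=o(n)$, and both segments exceed $2m$ by a constant fraction of $T$. For sparse and dense networks alike, the sharp detection threshold is $(N-m)\lambda=1$ if the outliers are independent of the genuine networks, and $(N-2m)\lambda=1$ if they may depend on them. Weak recovery of the communities by a bounded list has threshold $(N-m)\lambda=1$, provided that outliers do not depend on future networks. If they may, recovery is governed by constant-weight codes. For degrees much larger than $\log n$, and with $n\to\infty$ before $N$, the dimension needed to capture a constant fraction of the community vector falls from exponential to polynomial in $N$ exactly at the Johnson bound $(N-m)^2\lambda/N=1$. The results are information-theoretic: our procedures search over subsets of the networks.

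## 1 Introduction

Networks measured at different ages describe how a system, such as a brain or a set of co-expressed genes, is reorganized during development. A central question is whether nodes that form one community at early ages separate into different communities later. A single network may be too noisy to answer it, so the evidence has to be pooled over many networks.

Pooling exposes the analysis to outliers, for example corrupted scans or samples from a bad batch. The framework of Liu [2018] therefore has two initial stages. It first screens each network against the average of the others, and then applies an eigen test or a likelihood ratio test to those that remain. That work gives no theory for the first stage. When signals are weak, an outlier can look ordinary while a group of outliers creates or conceals a change. We ask what any procedure can achieve in that case.

The answer depends on how the outliers are related to the genuine data. We consider three kinds, in increasing generality.

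1. **Independent outliers.** They may depend on the true model and on each other, but not on the noise in the genuine networks.
2. **Causal outliers.** They may also depend on the genuine networks up to the present time.
3. **Arbitrary outliers.** They may depend on the whole series.

Without outliers, both detection and weak recovery of a symmetric two-way split become possible at the Kesten–Stigum threshold $N\lambda=1$. We show that with $m$ outliers, $N$ is replaced by the following quantities.

| Outliers | Detecting the change | Recovering the communities |
|---|---|---|
| Independent | $N-m$ | $N-m$ |
| Causal | $N-2m$ | $N-m$ |
| Arbitrary | $N-2m$ | $(N-m)^2/N$ |

All entries but the last hold for $T\to\infty$ with $T=o(n)$, from bounded total degree up to dense networks. Detection also requires both segments to be longer than $2m$, with a margin. Recovery means finding a subspace of bounded dimension that is correlated with the community vector.

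The last entry is sharp in a different sense. For degrees much larger than $\log n$, with $n\to\infty$ first, it separates exponential from polynomial dimension. We obtain bounded dimension when the signal exceeds this threshold by a factor greater than $1+\sqrt{m/N}$. Whether that factor can be removed is left open.

The rule that each outlier costs two networks extends beyond this model. Theorem 3.2 gives a finite-sample version for general hypotheses about networks with independent edges, assuming that the clean tests have exponentially small level and tolerate slight noise.

Section 2 collects background results. Section 3 treats change point detection and Section 4 treats recovery. Section 5 lists open questions, and Appendix A contains the proofs.

## 2 Background information

### 2.1 Stochastic block model (SBM)

We write $e=\{i,j\}$ for a pair of distinct nodes, and $x_e=x_ix_j$ for $x\in\{\pm1\}^n$. Let $0<h\le p\le 1/2$; both may depend on $n$. In an Erdős–Rényi (ER) network, the edges are independent with probability $p$. In the two-community block model $\mathrm{SBM}(\sigma)$ (Holland et al. [1983]), they are independent with probabilities $p+h\sigma_e$. The membership vector $\sigma$ is uniform on $\{\pm1\}^n$. Put

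$$u=\frac{\sigma}{\sqrt n},\qquad \lambda=\frac{nh^2}{p(1-p)}.$$

Let $\Pi_V$ denote the orthogonal projection onto a subspace $V$. "With high probability" means with probability tending to one as $n\to\infty$.

The next lemma is the Kesten–Stigum threshold (Mossel et al. [2015, 2018], Massoulié [2014], Deshpande et al. [2017]) in the form that we need. Appendix A derives it from the published statements.

**Lemma 2.1.** *Consider $k$ networks from $\mathrm{SBM}(\sigma)$, independent given $\sigma$. Suppose $k\lambda\to\gamma<\infty$ and that $nkp$ has a limit in $(0,\infty]$.*

*(a) If $\gamma<1$, their law is contiguous to that of $k$ ER networks. Moreover, any subspace $V$ of bounded dimension computed from them has $\|\Pi_Vu\|\to0$ in probability.*

*(b) Suppose each pair is masked independently with probability $\eta\in[0,1)$, meaning that its $k$ entries are replaced by independent Bernoulli$(p)$ variables. If $(1-\eta)^2\gamma>1$, there are $c>0$ and a randomized estimator $\hat\sigma\in\{\pm1\}^n$ with $|\langle\hat\sigma,\sigma\rangle|\ge cn$ with high probability.*

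### 2.2 Reverse hypercontractivity

Outliers can occupy exponentially many sets of positions, so we need procedures that fail with exponentially small probability. Slight randomization provides this. The *$\zeta$-blur* of a binary array replaces each entry, independently with probability $\zeta\in(0,1)$, by a fresh Bernoulli$(p)$ variable. It preserves ER networks and changes $h$ to $(1-\zeta)h$ in the SBM.

**Lemma 2.2.** *Let $A$ have independent Bernoulli entries with means at most $2p$, and let $\tilde A$ be its $\zeta$-blur. For a function $\phi$ with values in $[0,1]$, put $f(A)=\mathbb E[\phi(\tilde A)\mid A]$. If $\mathbb Ef(A)\ge1/2$, then for all $x>0$,*

$$\mathbb P\big(f(A)\le\exp(-x)\big)\le2\exp(-\zeta x/4).$$

This follows from an inequality of Mossel et al. [2013]. The use of that inequality to amplify the success of a test is in the spirit of Liu et al. [2020].

## 3 Change point detection algorithms

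### 3.1 Related works

Wang et al. [2021] and Bhattacharjee et al. [2020] study change points in uncontaminated network series. Gangrade et al. [2019] and Brahma et al. [2026] study two-sample tests of community structure. Li and Yu [2021] allow adversarial contamination in a univariate series.

Robust community detection has concentrated on corrupted edges or nodes of one network. Ding et al. [2022] and Mohanty et al. [2024] give efficient weak recovery above the Kesten–Stigum threshold when the corrupted fraction is sufficiently small; see also Liu and Moitra [2022] and Hopkins et al. [2026]. Moitra et al. [2016] show that a monotone adversary can move the threshold. We corrupt whole networks instead, and determine where the threshold moves as a function of the corrupted fraction.

Several ideas come from neighboring problems. Searching for a self-consistent subset is standard in robust statistics, and Charikar et al. [2017] study lists of answers when most data are corrupted. Canonne et al. [2023] separate independent from adaptive contamination in the rates of Gaussian mean testing. Steinhardt [2017] uses overlapping decoys in a lower bound for semirandom planted clique. The count $2m$, the bound of Johnson [1962], and causal adversaries (Dey et al. [2013]) come from coding theory. To our knowledge, the thresholds below and the two-sided comparison with code sizes are new.

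### 3.2 Problem setting

The genuine networks $A_1,\dots,A_T$ have independent Bernoulli entries, given the parameters. We test

$$H_0:\ A_1,\dots,A_T\text{ share one arbitrary, unknown probability matrix}$$

against

$$H_1:\ A_1,\dots,A_\tau\text{ are ER, and }A_{\tau+1},\dots,A_T\text{ are }\mathrm{SBM}(\sigma).$$

Thus $N=T-\tau$. The null contains every block model that is constant in time.

We observe networks $Y_1,\dots,Y_T$, where $Y_t=A_t$ outside an unknown set $O$ with $|O|\le m$. We write $Y_U=(Y_t)_{t\in U}$. An adversary chooses $O$ and $Y_O$. It knows the parameters, including $\sigma$, and has private randomness, but it does not see the statistician's randomization.

The outliers are *independent* if the adversary sees no genuine network. They are *causal* if it determines $Y_t$, and whether $t\in O$, after seeing only $A_1,\dots,A_t$. They are *arbitrary* if it sees all the networks.

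A sequence of tests is *consistent* if both error probabilities tend to zero, uniformly over null matrices and adversaries. The type II error is averaged over $\sigma$. Procedures may use $p,h,m$ and the limits in Assumption 1 below. They do not use the exact value of $\tau$.

### 3.3 Subset test

Suppose that for each $U\subset[T]$ of size $T-2m$ we have a possibly randomized test $\phi_U$, designed for uncontaminated $\zeta$-blurred networks. Let $f_U(Y_U)$ be its probability of rejection when applied to a $\zeta$-blur of $Y_U$.

The *subset test* rejects if there is a set $S$ of size $T-m$ such that

$$f_U(Y_U)>\exp(-8T/\zeta)\quad\text{for every }U\subset S\text{ with }|U|=T-2m. \tag{1}$$

### 3.4 Voting test

For independent outliers, almost all genuine post-change networks can be used to propose a split. Fix $\eta>0$ and an integer $k$, and let $r=2m+2\lceil\eta T\rceil$.

Put each pair of nodes into a held-out set $H$ independently with probability $\eta$. For every $U$ of size $k$, mask $H$ in $Y_U$ and compute the estimate $x^U$ of Lemma 2.1(b).

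For $j\le r$, let $D_j=Y_{T+1-j}-Y_j$. Say that $j$ *votes* for $x$ if

$$\sum_{e\in H}D_{j,e}x_e>\frac2{\sqrt\eta}\Big(\sum_{e\in H}|D_{j,e}|\Big)^{1/2}. \tag{2}$$

The *voting test* rejects if some $x^U$ receives more than $r/2$ votes.

### 3.5 Theoretical results

#### 3.5.1 A community split

**Assumption 1.** *As $n\to\infty$, we have $T\to\infty$, $T=o(n)$, and*

$$T\lambda\to\Lambda\in(0,\infty),\qquad nTp\to d\in(0,\infty],\qquad m/T\to\epsilon\in[0,1).$$

*When there is a change point, $(T-\tau)/T\to\pi\in(0,1)$.*

**Theorem 3.1.** *Suppose Assumption 1 holds. If $\min(\pi,1-\pi)<2\epsilon$, no consistent test exists for any of the three kinds of outliers. If $\min(\pi,1-\pi)>2\epsilon$, put*

$$\gamma=\begin{cases}(\pi-\epsilon)\Lambda&\text{for independent outliers},\\ (\pi-2\epsilon)\Lambda&\text{for causal or arbitrary outliers}.\end{cases}$$

*A consistent test exists if $\gamma>1$, and none exists if $\gamma<1$.*

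The voting test attains the first threshold and the subset test attains the second. So independent outliers cost no more than missing networks. For dependent outliers, no screening rule followed by any test can do as well.

The range of $T$ is essentially the largest possible. If $T/n\to\infty$ with $T\lambda$ bounded, then $n\lambda\to0$, and one ER network and one $\mathrm{SBM}(\sigma)$ network have vanishing total variation distance by (4) below. A causal adversary can then erase the change with $o(T)$ replacements, by maximal coupling.

#### 3.5.2 General changes

**Theorem 3.2.** *Let the null and the alternative be any two families of laws of $T>2m$ networks with independent Bernoulli entries.*

*(a) Suppose all edge probabilities under the alternative are at most $2p$. Suppose that for every $U$ of size $T-2m$, the test $\phi_U$ applied to the $\zeta$-blur of $A_U$ has level at most $\exp(-10T/\zeta)$ and power at least $1/2$ throughout the alternative. Then both errors of the subset test are at most $2\exp(-T)$ against arbitrary outliers.*

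*(b) Fix priors on the two hypotheses and a set $U$ of size $T-2m$. Let $\mathbb P_0^U,\mathbb P_1^U$ be the resulting laws of $A_U$. Against arbitrary outliers, the worst-case errors of any test sum to at least $1-\mathrm{TV}(\mathbb P_0^U,\mathbb P_1^U)$. If $U=[T-2m]$, this also holds for causal outliers.*

Part (a) requires only constant power, and Lemma 2.2 makes it hold on all subsets at once. This avoids any loss in the threshold constant. The theorem allows any number of communities and change points, and connectivity that varies in time.

## 4 Community recovery with outliers

After detecting a split, one wants to know which nodes have separated. In this section all $T$ genuine networks follow $\mathrm{SBM}(\sigma)$, so $N=T$. Outliers may form a majority.

Outliers can carry communities of their own, so we allow the output to be a subspace, as in spectral clustering. A procedure has *dimension $D$ and accuracy $\delta$* if it returns $V\subset\mathbb R^n$ with $\dim V\le D$ and

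$$\mathbb P(\|\Pi_Vu\|\ge\delta)\to1$$

uniformly over adversaries. *Weak recovery* means that this holds for some constants $D$ and $\delta>0$. An orthonormal basis of $V$ is then a bounded list containing a vector with absolute correlation at least $\delta/\sqrt D$ with $u$. Conversely, any bounded list containing a correlated vector spans such a subspace.

### 4.1 Independent and causal outliers

**Theorem 4.1.** *Suppose Assumption 1 holds and the outliers are independent or causal. Weak recovery is possible if $(1-\epsilon)\Lambda>1$ and impossible if $(1-\epsilon)\Lambda<1$.*

The procedure computes candidates from subsets of the networks and lets later networks support them. A genuine network is independent of the earlier candidates given $\sigma$, so it rarely supports a wrong one. Multiplicative weights, in the style of Littlestone and Warmuth [1994], then move a constant share of the weight to candidates correlated with $\sigma$.

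An unknown change point is covered by counting the pre-change networks as outliers. The sufficient condition becomes $(\pi-\epsilon)\Lambda>1$.

### 4.2 Arbitrary outliers

An adversary who sees the whole series can choose false communities that fit the noise of many genuine networks. The number of such decoys is controlled by a packing problem.

Put $g=T-m$. For $0<k\le g$, let $\mathcal C(k)$ be the largest number of $g$-subsets of $[T]$ whose pairwise intersections have size less than $k$. This is the size of an optimal constant-weight code.

**Assumption 2.** *The numbers $T\ge2$, $m$ and $\lambda$ are fixed, with $g\lambda>1$. As $n\to\infty$, $np/\log n\to\infty$.*

**Theorem 4.2.** *Suppose Assumption 2 holds and the outliers are arbitrary.*

*(a) Every procedure with accuracy $\delta$ has dimension at least $\delta^2\,\mathcal C(1/\lambda)$.*

*(b) For each $\eta>0$ there are $\delta>0$ and $J$, depending only on $\eta$, with the following property. For every integer $k$ with $(1+\eta)/\lambda\le k\le g$, some procedure has accuracy $\delta$ and dimension $T^J\mathcal C(k)$.*

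*(c) For every integer $1\le k\le g$, dimension $\mathcal C(k)$ suffices for any accuracy $\delta$ with*

$$0<\delta<1-\frac{1+\sqrt{1-k/g}}{k\lambda}.$$

The procedures in (b) and (c) use only the leading unit eigenvectors $v_U$ of

$$M_U=\frac{1}{\sqrt{|U|\,np(1-p)}}\sum_{t\in U}\big(Y_t-p(\mathbf 1\mathbf 1^\top-I)\big). \tag{3}$$

The reason for (b) is that these eigenvectors, over the exponentially many genuine $k$-sets $U$, all lie near one subspace of polynomial dimension.

**Corollary 4.3.** *Fix $0<\epsilon<1$ and $\Lambda>1/(1-\epsilon)$, and put $\Gamma=(1-\epsilon)^2\Lambda$. In Theorem 4.2, take $m=\lfloor\epsilon T\rfloor$, $\lambda=\Lambda/T$ and $T$ sufficiently large. There are positive constants $c,C,\delta_0$, depending only on $\epsilon$ and $\Lambda$, such that:*

1. *If $\Gamma<1$, accuracy $\delta$ requires dimension at least $\delta^2\exp(cT)$.*
2. *If $\Gamma>1$, accuracy $\delta_0$ is attainable in dimension $T^C$.*
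3. *If $\Gamma>1+\sqrt\epsilon$, accuracy $\delta_0$ is attainable in dimension $C$.*

*Also, under Assumption 1 with $d=\infty$, weak recovery against arbitrary outliers is impossible if $\Gamma<1$.*

For example, suppose half the networks are outliers and $d=\infty$. Against causal outliers, weak recovery is possible for every $\Lambda>2$. Against arbitrary outliers, it is impossible for every $\Lambda<4$.

## 5 Next steps

**Bounded dimension.** For $1<\Gamma\le1+\sqrt\epsilon$, we know that polynomial dimension suffices. We do not know whether the dimension must grow with $T$. The equality cases of the thresholds are also not treated.

**Computation.** Our procedures enumerate exponentially many subsets. We do not claim that the thresholds can be attained in polynomial time for long series.

**Other changes.** The explicit constants concern a symmetric split with known parameters. For other changes, Theorem 3.2 leaves two tasks about uncontaminated networks: a test with exponentially small level, and a matching lower bound.

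# Appendices

## A Proofs

We use the following standard bound. Let $x$ be uniform on $\{\pm1\}^n$, let $Z$ be a standard Gaussian vector, and let $0\preceq K\prec I$. Then

$$\mathbb E\exp(x^\top Kx/2)=\mathbb E\exp\langle K^{1/2}Z,x\rangle\le\mathbb E\exp(Z^\top KZ/2)=\det(I-K)^{-1/2}. \tag{G}$$

### Proof of Lemma 2.1

**Part 1: below the threshold.** Let $L_\sigma$ be the likelihood ratio of the $k$ networks given $\sigma$, relative to the ER law $\mathbb P_0$. Then

$$\mathbb E_0L_\sigma L_{\sigma'}=\prod_e\Big(1+\frac\lambda n\sigma_e\sigma'_e\Big)^k\le\exp\Big(\frac{k\lambda\langle\sigma,\sigma'\rangle^2}{2n}\Big). \tag{4}$$

By (G), the average over independent $\sigma,\sigma'$ is bounded when $\gamma<1$. This proves contiguity.

If $\dim V\le D$, Cauchy–Schwarz gives

$$\mathbb E\|\Pi_Vu\|^2=\mathbb E_0\big\langle\Pi_V,\mathbb E_\sigma L_\sigma uu^\top\big\rangle\le\sqrt D\,\Big(\mathbb E_{\sigma,\sigma'}\big[\langle u,u'\rangle^2\,\mathbb E_0L_\sigma L_{\sigma'}\big]\Big)^{1/2}=O(\sqrt{D/n}).$$

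The last step uses (4) and (G), absorbing the factor $n\langle u,u'\rangle^2$ into a slightly larger exponent.

**Part 2: bounded degree.** Suppose $nkp$ has a finite limit. The union of the masked networks is a symmetric SBM with edge probabilities $kp+(1-\eta)kh\sigma_e+O(n^{-2})$. Write these as $(d_n+s_n\sigma_e)/n$. Then $d_n$ is bounded and $s_n^2/d_n\to(1-\eta)^2\gamma>1$. Under these conditions, Theorem 2.9 of Mossel et al. [2018] gives an estimator whose absolute overlap is bounded away from zero with high probability.

**Part 3: diverging degree.** Suppose $nkp\to\infty$, so that $h/p\to0$. Put $\beta=(1-\eta)\sqrt\gamma>1$. Let $X_e$ be the sum of the $k$ entries at $e$ after masking, minus $kp$, divided by $\sqrt{kp(1-p)}$.

Given $\sigma$, the $X_e$ are independent. Their means are $(\beta+o(1))\sigma_e/\sqrt n$ and their variances are $1+o(1)$. Their third absolute moments are $O(1+(kp)^{-1/2})=o(\sqrt n)$. For nonempty $R\subset\{\pm1\}^n$, define

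$$F(R)=\frac1n\log\sum_{x\in R}2^{-n}\exp\Big(\frac\beta{\sqrt n}\sum_eX_ex_e\Big).$$

The $j$th derivative of $nF(R)$ in $X_e$ is $O(n^{-j/2})$ for $j\le3$. Replace the $X_e$ one at a time by $N(\beta\sigma_e/\sqrt n,1)$ variables. By Taylor's theorem, this changes $\mathbb E[F(R)\mid\sigma]$ by $o(1)$. Also, the Efron–Stein inequality gives $\mathrm{Var}(F(R)\mid\sigma)=O(1/n)$.

For the Gaussian model, Deshpande et al. [2017] show that $I(\sigma;X)/n$ has a limit strictly below $\beta^2/4$ when $\beta>1$. In that model,

$$\mathbb E[F(\{\pm1\}^n)\mid\sigma]=\beta^2/2-I(\sigma;X)/n+o(1)\to\beta^2/4+\psi$$

for some $\psi>0$. The left side does not depend on $\sigma$, by symmetry. For $R_c=\{x:|\langle x,\sigma\rangle|<cn\}$, Jensen's inequality gives $\mathbb E[F(R_c)\mid\sigma]\le\beta^2/4+\beta^2c^2/2$.

Choose $c>0$ with $\beta^2c^2<\psi$. In the original model, $F(\{\pm1\}^n)-F(R_c)\ge\psi/4$ with high probability. Sample $\hat\sigma$ with probabilities proportional to the summands of $F(\{\pm1\}^n)$. It lies outside $R_c$ with high probability. □

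### Proof of Lemma 2.2

On a finite product probability space, let $\mathcal R_a$ be the averaging operator that resamples each coordinate from its own law with probability $a$. Corollary 1.11 of Mossel et al. [2013] states that, for positive $G$,

$$\|\mathcal R_aG\|_q\ge\|G\|_r\qquad\text{if }q<r<1\text{ and }1-a\le\frac{1-r}{1-q}.$$

We first write the blur as resampling at rate $\zeta/2$, followed by a second channel. Consider an entry of mean $y\le2p$, and put $w=(1-\zeta)/(2-\zeta)\le1/2$. The second channel keeps its input with probability $2w$. Otherwise it outputs a Bernoulli variable with mean $(p-wy)/(1-w)$, which lies in $[0,1]$.

The composition keeps the original entry with probability $1-\zeta$. Given a replacement, the output comes from the first step with probability $w$, so it has mean $p$. The composition is therefore the blur.

It follows that $f=\mathcal R_{\zeta/2}G$ for some $G$ with values in $[0,1]$ and $\mathbb EG=\mathbb Ef$. Apply the inequality with $r=s=\zeta/4$ and $q=-s$, adding a vanishing positive constant to $G$ if needed. We obtain

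$$\mathbb Ef^{-s}\le1/\mathbb EG^s\le1/\mathbb EG\le2.$$

Markov's inequality finishes the proof. □

### Proof of Theorem 3.2

**Part 1: the test.** Say that $U$ *passes* if $f_U(A_U)>\exp(-8T/\zeta)$. This event concerns only the genuine networks.

Under the null, Markov's inequality shows that $U$ passes with probability at most $\exp(-2T)$. Under the alternative, Lemma 2.2 shows that it fails with probability at most $2\exp(-2T)$. There are at most $2^T$ sets. So, except with probability $2\exp(-T)$, no set passes under the null and every set passes under the alternative.

Under the null, each $S$ of size $T-m$ contains a set $U$ of size $T-2m$ disjoint from $O$, so (1) fails. Under the alternative, (1) holds for any such $S$ disjoint from $O$.

**Part 2: the lower bound.** Split $[T]\setminus U$ into sets $O_0,O_1$ of size $m$. Given $A_U$, set $Y_U=A_U$. For $i=0,1$ independently, draw $Y_{O_i}$ from the conditional law of $A_{O_i}$ given $A_U$ under the $i$th prior. Where that law is undefined, use any fixed law.

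Under the null prior, an adversary produces this law of $Y$ by replacing only $O_1$. Under the alternative prior, an adversary produces it by replacing only $O_0$. The channel from $A_U$ to $Y$ is the same in both cases, so it cannot increase total variation. If $U=[T-2m]$, both adversaries are causal. □

### Proof of Theorem 3.1

**Part 1: impossibility.** Suppose $T-\tau\le2m$. A series whose last $\min(m,T-\tau)$ networks are $\mathrm{SBM}(\sigma)$, and whose other networks are ER, arises from both hypotheses with at most $m$ independent outliers. If $\tau\le2m$, the same holds for a series whose first $\min(m,\tau)$ networks are ER and whose other networks are $\mathrm{SBM}(\sigma)$. This proves the first assertion.

Now let $\min(\pi,1-\pi)>2\epsilon$ and $\gamma<1$, and take the ER null. For independent outliers, replace $m$ post-change networks by ER networks and apply Lemma 2.1(a) with $k=T-\tau-m$. For causal or arbitrary outliers, apply Theorem 3.2(b) with $U=[T-2m]$, and then Lemma 2.1(a) with $k=T-\tau-2m$.

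**Part 2: the subset test.** Suppose $(\pi-2\epsilon)\Lambda>1$. Choose $\eta,\zeta>0$ so small that

$$(1-\zeta)^2(\pi-2\epsilon-2\eta)\Lambda>1,\qquad 2\eta<1-\pi-2\epsilon.$$

Put $k=\lfloor(\pi-2\epsilon-2\eta)T\rfloor$ and $r=\lfloor\eta T\rfloor$. For large $n$, every $U$ of size $T-2m$ has its first $r$ times before the change and its last $k+r$ times after it.

Define $\phi_U$ on the blurred networks as follows. Compute $x=\hat\sigma$ from the last $k$. Pair the preceding $r$ with the first $r$, and let $D_1,\dots,D_r$ be the differences, later minus earlier. Put

$$Z=\sum_{j,e}D_{j,e}x_e,\qquad B=\sum_{j,e}|D_{j,e}|,$$

and reject if $Z>\sqrt{20TB/\zeta}$.

Under $H_0$, given $x$ and the absolute differences, the nonzero $D_{j,e}$ are independent uniform signs. Hoeffding's inequality bounds the level by $\exp(-10T/\zeta)$, for every null matrix.

Under $H_1$, Lemma 2.1(b) shows that with high probability

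$$\mathbb E[Z\mid x,\sigma]=r(1-\zeta)h\,\frac{\langle x,\sigma\rangle^2-n}{2}\ge c'Thn^2$$

for a constant $c'>0$. The conditional variance of $Z$ and the mean of $B$ are $O(Tn^2p)$. Hence both the fluctuation of $Z$ and the rejection threshold are $O_{\mathbb P}(Tn\sqrt p)$. Since

$$hn/\sqrt p\asymp\sqrt{n\lambda}\asymp\sqrt{n/T}\to\infty, \tag{5}$$

the power tends to one.

The power given $\sigma$ is the same for every $U$. It is therefore at least $1/2$ for all $U$, for a fraction $1-o(1)$ of the vectors $\sigma$. Apply Theorem 3.2(a) to those alternatives.

**Part 3: the voting test.** Suppose $(\pi-\epsilon)\Lambda>1$ and the outliers are independent. Choose $\eta$ so small that

$$(1-\eta)^2(\pi-\epsilon-\eta)\Lambda>1,\qquad 2\epsilon+2\eta<\min(\pi,1-\pi).$$

Put $k=\lfloor(\pi-\epsilon-\eta)T\rfloor$. For large $n$, the $r$ pairs of times are disjoint and, under $H_1$, each straddles the change. At most $m$ of them contain an outlier.

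Condition on the parameters, the outliers, the test's randomization including $H$, and all entries outside $H$. This fixes every $x^U$. The held-out entries of the genuine networks keep their original product law.

Under $H_0$, uncorrupted pairs of times vote for a given candidate independently, each with probability at most $\exp(-2/\eta)$ by Hoeffding's inequality. Rejection requires more than $r/2-m\ge\eta T$ such votes. A union bound over candidates and sets of voters bounds the level by $4^T\exp(-2T)\to0$.

Under $H_1$, let $U$ consist of the first $k$ post-change times outside $O$. By independence, $(\sigma,Y_U)$ has the uncontaminated law. So $|\langle x^U,\sigma\rangle|\ge cn$ with high probability. Hoeffding's inequality and a union bound give, with high probability,

$$\max_{y\in\{\pm1\}^n}\Big|\sum_{e\in H}y_e-\eta\sum_ey_e\Big|=O(n^{3/2}).$$

For an uncorrupted pair of times, the left side of (2) at $x^U$ therefore has conditional mean at least $c'hn^2$. Its fluctuation and the right side of (2) are $O_{\mathbb P}(n\sqrt p)$. By (5), the pair votes for $x^U$ with probability $1-o(1)$. By Markov's inequality, $x^U$ receives at least $r-m-o(T)>r/2$ votes with high probability. □

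### Proof of Theorem 4.1

For impossibility, replace $m$ fixed networks by ER networks and use Lemma 2.1(a). Suppose now that $(1-\epsilon)\Lambda>1$ and the outliers are causal.

**Part 1: candidates.** Choose $\eta,\zeta>0$ with $(1-\zeta)^2(1-\epsilon-2\eta)\Lambda>1$, and put $k=\lfloor(1-\epsilon-2\eta)T\rfloor$. Let $c$ be the constant of Lemma 2.1(b) for $k$ blurred networks with no masking. Call $x$ *good* if $|\langle x,\sigma\rangle|\ge cn$, and *bad* if $|\langle x,\sigma\rangle|<cn/2$.

For every $k$-set $U$, run the estimator on $\lceil\exp(9T/\zeta)\rceil$ independent blurs of $Y_U$, with all random seeds drawn in advance. Counted with multiplicity, there are at most $\exp(CT)$ candidates, where $C$ depends only on $\zeta$.

For a fraction $1-o(1)$ of the vectors $\sigma$, a run on $A_U$ is good with probability at least $1/2$. For such $\sigma$, apply Lemma 2.2 with $x=8T/\zeta$. The probability that all runs on $A_U$ fail is at most

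$$2\exp(-2T)+\exp\big(-\exp(T/\zeta)\big).$$

A union bound shows that, with high probability, every $U$ disjoint from $O$ produces a good candidate.

**Part 2: weights.** A candidate from $U$ is *active* at times $t>\max U$. Say that a network $B$ *supports* $x$ if

$$\sum_e(B_e-p)x_e\ge c^2hn^2/4.$$

Fix $\alpha\in(0,1)$ with $(C+1)/\log(1/\alpha)\le\eta/2$. Give every candidate initial weight one. At time $t$, consider the active candidates supported by $Y_t$. If they carry at most a fraction $\alpha$ of the total weight, multiply their weights by $1/\alpha$. Otherwise do nothing.

Weights never decrease, and their total at most doubles at each step. So the total never exceeds $\exp((C+1)T)$. Consequently no candidate has its weight multiplied more than $\eta T/2$ times.

Let $w_t$ be the normalized weights just before step $t$, and put

$$M=\frac1T\sum_{t=1}^T\sum_xw_t(x)\frac{xx^\top}{n}.$$

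This matrix is positive semidefinite with trace one.

**Part 3: correlation.** Condition on $\sigma$, all random seeds, the adversary's randomness, and $A_1,\dots,A_{t-1}$. By causality, this fixes $w_t$ and the active candidates, while $A_t$ still has law $\mathrm{SBM}(\sigma)$.

The statistic $\sum_e(A_{t,e}-p)x_e$ has mean $h(\langle x,\sigma\rangle^2-n)/2$ and variance at most $n^2p$. By Chebyshev's inequality and (5), $A_t$ supports a given active good candidate with probability $1-o(1)$. It supports a given active bad candidate with probability $o(1)$. Both bounds are uniform.

Let $U^*$ be the first $k$ times outside $O$, and let $x^*$ be its first good candidate, which exists with high probability. Then $t^*=\max U^*$ is a stopping time, and $x^*$ is determined at $t^*$. Call a time $t>t^*$ *typical* if $A_t$ supports $x^*$, and the active bad candidates supported by $A_t$ have $w_t$-weight at most $\alpha/2$.

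By Markov's inequality, each $t>t^*$ is atypical with conditional probability $o(1)$. So, with high probability, there are only $o(T)$ atypical times. At least $T-m-k-o(T)\ge\eta T$ typical times therefore lie outside $O$.

At each of them, either the candidates that are not bad have $w_t$-weight at least $\alpha/2$, or the update occurs and multiplies the weight of $x^*$. The second case occurs at most $\eta T/2$ times. Hence

$$u^\top Mu\ge a:=\frac\eta2\cdot\frac\alpha2\cdot\frac{c^2}4.$$

Let $V$ be spanned by the eigenvectors of $M$ with eigenvalue at least $a/2$. Then $\dim V\le2/a$ and $a\le\|\Pi_Vu\|^2+a/2$. This is weak recovery. □

### Two lemmas for Theorem 4.2

**Lemma A.1 (Decoys).** *Suppose $T\lambda$ is bounded and $nTp\to\infty$. Fix $L$ and $\eta\in(0,1)$. Suppose there are $g$-sets $S_1,\dots,S_L$ with $\lambda|S_l\cap S_{l'}|\le1-\eta$ for $l\ne l'$. Against arbitrary outliers, a procedure of fixed dimension $D$ and accuracy $\delta$ must have $D\ge\delta^2L$.*

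*Proof.* Draw $\sigma^1,\dots,\sigma^L$ independently and uniformly, conditioned on

$$|\langle\sigma^l,\sigma^{l'}\rangle|\le n^{3/4}\quad\text{for all }l\ne l'. \tag{6}$$

The probability of (6) given any one of the vectors does not depend on that vector, and tends to one. Thus each $\sigma^l$ remains uniform. Given the vectors, draw independent entries

$$Y_{t,e}\sim\mathrm{Bernoulli}\Big(p+h\sum_{l:\,t\in S_l}\sigma^l_e\Big).$$

These probabilities lie in $(0,1)$ for large $n$, because $h^2/p^2\le\lambda/(np)\to0$. Call the joint law $\mu$.

We claim that the likelihood ratio of $(\sigma^1,Y_{S_1})$ under $\mu$, relative to the uncontaminated law of $(\sigma,A_{S_1})$, has bounded second moment. Given $\sigma^1$, let $(\tilde\sigma^l)_{l\ge2}$ be an independent copy of $(\sigma^l)_{l\ge2}$. The second moment equals

$$\mathbb E\prod_{t\in S_1}\prod_e\Big(1+\frac{h^2}{\nu_e}\sum_{l,l'\ge2}\mathbf 1\{t\in S_l\cap S_{l'}\}\,\sigma^l_e\tilde\sigma^{l'}_e\Big),$$

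where $\nu_e=(p+h\sigma^1_e)(1-p-h\sigma^1_e)$. Each factor is the expectation of a product of two likelihood ratios, so it is nonnegative.

Write $h^2/\nu_e=(\lambda/n)(c_0+c_1\sigma^1_e)$, where $c_0\to1$ and $c_1\to0$. Use $1+z\le\exp z$, the identity $\sum_ex_ey_e=(\langle x,y\rangle^2-n)/2$, and $\lambda|S_1\cap S_l\cap S_{l'}|\le1-\eta$. The product is then at most

$$\exp\Big(o(1)+\frac12\sum_{l\ge2}(\sigma^l)^\top K\sigma^l\Big),\qquad K=\frac{1-\eta}n\sum_{l\ge2}\Big(c_0\,\tilde\sigma^l(\tilde\sigma^l)^\top+|c_1|\,y^l(y^l)^\top\Big),$$

where $y^l$ is the entrywise product of $\sigma^1$ and $\tilde\sigma^l$.

The matrix $K$ is positive semidefinite with rank at most $2L$. By (6) for the copy, $\|K\|\le1-\eta+o(1)$. Dropping the conditioning on $(\sigma^l)_{l\ge2}$ costs a factor $1+o(1)$. Applying (G) to each of these vectors proves the claim. The same argument applies with any index $l$ in place of $1$.

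Adversary $l$ keeps $A_{S_l}$ and draws the other $m$ networks from $\mu$, conditioned on $\sigma^l=\sigma$ and $Y_{S_l}=A_{S_l}$. The law of $(\sigma^l,Y)$ under $\mu$, relative to the law of $(\sigma,Y)$ under this adversary, has the likelihood ratio just bounded. So an event of high probability under the adversary also has high probability under $\mu$.

Thus, with high probability under $\mu$, the output $V$ satisfies $\|\Pi_Vu^l\|\ge\delta$ for all $l$, where $u^l=\sigma^l/\sqrt n$. By (6),

$$L\delta^2\le\sum_l\|\Pi_Vu^l\|^2\le D\,\Big\|\sum_lu^l(u^l)^\top\Big\|=D(1+o(1)).\qquad\square$$

For the second lemma, condition on $\sigma$ and put

$$W_t=\frac{A_t-\mathbb EA_t}{\sqrt{np(1-p)}},\quad W_U=\frac1{\sqrt{|U|}}\sum_{t\in U}W_t,\quad b_U=\sqrt{|U|\lambda},\quad q_U=1-b_U^{-2}.$$

For genuine networks, (3) equals $W_U+b_Uuu^\top-(b_U/n)I$. The last term does not affect eigenvectors.

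The first two limits below are classical (Benaych-Georges and Nadakuditi [2011]). Overlaps like the third are studied for Gaussian matrices by Pacco and Ros [2023]. We give a proof for our setting.

**Lemma A.2 (Eigenvectors).** *Suppose Assumption 2 holds and there are no outliers. Let $U\subset S$ with $b_U>1$. Then $\|W_U\|\le2+o_{\mathbb P}(1)$ and, in probability,*

$$\lambda_{\max}(W_U+b_Uuu^\top)\to b_U+b_U^{-1},\qquad\langle v_U,u\rangle^2\to q_U,\qquad\langle v_U,v_S\rangle^2\to q_U/q_S.$$

*Proof.* The entries of $W_U$ above the diagonal are independent and centered, with variances $(1+o(1))/n$. They are uniformly bounded by $o(1/\sqrt{\log n})$. Under these conditions, Benaych-Georges et al. [2020] give $\|W_U\|\le2+o_{\mathbb P}(1)$.

Expand $u^\top W_{t_1}\cdots W_{t_j}u$ as a sum over walks. A walk has nonzero mean only if each labelled edge $(t,e)$ that it uses occurs at least twice. Walks of a given shape, with $a$ distinct labelled edges and $v\le a+1$ vertices, contribute $O(n^{v-1-a})$ to the mean. There is an extra factor $o(1)$ if some labelled edge occurs more than twice.

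Only trees with every edge traversed exactly twice, with the same label, survive. These walks are closed. Their shapes correspond to the noncrossing pairings of $t_1,\dots,t_j$ that pair equal labels, and each shape contributes $1+o(1)$. In the second moment, the same count leaves only pairs of vertex-disjoint walks of this kind. So the expression converges in probability to the corresponding moment of a free semicircular family.

Define the Chebyshev polynomials $Q_j$ by $\sum_jz^jQ_j(x)=(1-zx+z^2)^{-1}$. In the Fock representation of a semicircular family (Nica and Speicher [2006]), $Q_j$ applied to the element associated with a unit vector $a$ sends the vacuum to $a^{\otimes j}$. Hence

$$\langle Q_i(W_U)u,Q_j(W_S)u\rangle\to\mathbf 1\{i=j\}\,(|U|/|S|)^{j/2}.$$

Put

$$y_U=b_U\big((b_U+b_U^{-1})I-W_U\big)^{-1}u=\sum_{j\ge0}b_U^{-j}Q_j(W_U)u.$$

The scalar series converges uniformly on a neighborhood of $[-2,2]$, so we may take limits term by term. This gives

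$$\langle u,y_U\rangle\to1,\qquad\|y_U\|^2\to1/q_U,\qquad\langle y_U,y_S\rangle\to\sum_{j\ge0}(|S|\lambda)^{-j}=1/q_S.$$

Moreover,

$$\big(W_U+b_Uuu^\top-(b_U+b_U^{-1})I\big)y_U=b_U(\langle u,y_U\rangle-1)u,$$

whose norm tends to zero. By interlacing, all eigenvalues of $W_U+b_Uuu^\top$ except the largest are at most $2+o_{\mathbb P}(1)$. Since $b_U+b_U^{-1}>2$, the largest converges to $b_U+b_U^{-1}$, and $v_U=\pm\sqrt{q_U}\,y_U+o_{\mathbb P}(1)$. The other two limits follow. □

### Proof of Theorem 4.2

Part (a) is Lemma A.1 applied to an optimal code. Since $T$ and $\lambda$ are fixed, the strict inequalities $\lambda|S_l\cap S_{l'}|<1$ supply a fixed $\eta>0$.

**Part 1: the packing step.** For each of (b) and (c), we define from the data when a $g$-set $S$ is *coherent*, and attach a subspace $V_S$ to it. Choose a maximal family of coherent sets with pairwise intersections of size less than $k$. It has at most $\mathcal C(k)$ members. Return the sum $V$ of their subspaces.

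We will check that, with high probability, every $g$-set $S^*$ disjoint from $O$ is coherent. Given this, maximality and $k\le g$ imply that some member $S$ of the family has $|S\cap S^*|\ge k$. Fix a $k$-set $U\subset S\cap S^*$, which contains no outliers.

Since $T$ is fixed, Lemma A.2 holds simultaneously for all subsets of the genuine networks to which it applies. In particular,

$$|\langle v_U,u\rangle|\ge\sqrt{q_U}-o_{\mathbb P}(1). \tag{7}$$

**Part 2: proof of (b).** Put $b_0=\sqrt{1+\eta}$ and $\delta=\frac13\sqrt{1-b_0^{-2}}$. Choose an integer $J$ with $\big(2/(b_0+b_0^{-1})\big)^J<\delta$.

Call $S$ coherent if some subspace of dimension at most $T^J$ lies within distance $\delta$ of $v_{U'}$ for every $k$-set $U'\subset S$. Let $V_S$ be one such subspace.

For a genuine $k$-set $U'$, let $\theta$ be the largest eigenvalue of $W_{U'}+b_{U'}uu^\top$. Iterating the equation $\theta v_{U'}=W_{U'}v_{U'}+b_{U'}\langle u,v_{U'}\rangle u$ gives

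$$v_{U'}-(W_{U'}/\theta)^Jv_{U'}\in\mathrm{span}\{W_{t_1}\cdots W_{t_j}u:\ 0\le j<J,\ t_1,\dots,t_j\in[T]\}.$$

This span does not depend on $U'$ and has dimension at most $T^J$. By Lemma A.2, $\|W_{U'}/\theta\|^J<\delta$ with high probability. Hence $S^*$ is coherent.

For the sets $S$ and $U$ of Part 1, (7) gives

$$\|\Pi_Vu\|\ge|\langle u,\Pi_{V_S}v_U\rangle|\ge|\langle u,v_U\rangle|-\delta\ge2\delta-o_{\mathbb P}(1).$$

**Part 3: proof of (c).** The condition on $\delta$ implies $k\lambda>1$. Put $q=1-1/(k\lambda)$ and $q'=1-1/(g\lambda)$. For a small fixed $\xi>0$, call $S$ coherent if

$$\langle v_{U'},v_S\rangle^2\ge q/q'-\xi\quad\text{for every }k\text{-set }U'\subset S.$$

Let $V_S=\mathrm{span}(v_S)$. By Lemma A.2, $S^*$ is coherent with high probability.

Take $S$ and $U$ from Part 1. Apply the triangle inequality to the angles between the lines spanned by $u$, $v_U$ and $v_S$. Up to an error that vanishes as $n\to\infty$ and then $\xi\to0$, it bounds $|\langle u,v_S\rangle|$ from below by

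$$\sqrt q\sqrt{q/q'}-\sqrt{(1-q)(1-q/q')}=\frac1{\sqrt{q'}}\Big(1-\frac{1+\sqrt{1-k/g}}{k\lambda}\Big)>\delta.$$

A sufficiently small $\xi$ completes the proof. □

### Proof of Corollary 4.3

Suppose $\Gamma<1$. A uniform $g$-set meets a fixed $g$-set in $g^2/T=((1-\epsilon)^2+o(1))T$ points on average. Since $(1-\epsilon)^2<1/\Lambda$, Hoeffding's inequality for sampling without replacement shows that the intersection reaches $T/\Lambda$ with probability at most $\exp(-cT)$. Greedy selection therefore gives $\mathcal C(1/\lambda)\ge\exp(cT)$. Theorem 4.2(a) proves the first statement.

The same argument works with $T/\Lambda$ replaced by $aT$, for any $a$ strictly between $(1-\epsilon)^2$ and $1/\Lambda$. Under Assumption 1 with $d=\infty$, Lemma A.1 then applies for every fixed $L$. This rules out weak recovery.

For the upper bounds, consider $L$ sets of size $g$ with pairwise intersections of size less than $k$. Let $a_t$ be the number of them that contain $t$. Then

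$$\frac{L^2g^2}{T}\le\sum_ta_t^2\le Lg+L^2k.$$

For $k<g^2/T$, this gives the Johnson bound $\mathcal C(k)\le g/(g^2/T-k)$.

Take $k=\lfloor((1-\epsilon)^2-\xi)T\rfloor$ with a small fixed $\xi>0$, so that $\mathcal C(k)\le1/\xi$. As $T\to\infty$,

$$k\lambda\to\Gamma-\xi\Lambda,\qquad1-k/g\to\epsilon+\frac{\xi}{1-\epsilon}.$$

If $\Gamma>1$, a small $\xi$ lets us apply Theorem 4.2(b) with $\eta$ independent of $T$. If $\Gamma>1+\sqrt\epsilon$, a small $\xi$ lets us apply Theorem 4.2(c) with accuracy independent of $T$. □
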